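\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the Worst Designs for\\Linear Programming in Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider noiseless nonadaptive group testing of $n$ items with an arbitrary design. We assume only that some algorithm finds a random set of $k=\lceil n^\theta\rceil$ defectives, where $\theta\in(0,1)$, with vanishing error probability. We show that linear programming then finds a random set of $O(k^{3/2}/n^{1/2})$ defectives exactly, also with vanishing error probability. The exponent is best possible. For each $\lambda$ with $\max\{0,(3\theta-1)/2\}<\lambda<\theta$ there are designs of essentially optimal rate on which, with $n^\lambda$ defectives, linear programming with the usual rounding rules fails, and no fixed level of the Lasserre hierarchy is exact. The corresponding exponent for the DD and SCOMP algorithms is $\max\{0,2\theta-1\}$, so for $\theta>1/3$ linear programming has a strictly better worst case than either.
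\end{abstract}

\section{Introduction}

In group testing we look for a few defective items in a large population by testing pools of items, where a test is positive exactly when its pool contains a defective. Here the testing is nonadaptive. A scheme therefore consists of a design, which fixes all the pools in advance, and a detection algorithm, which estimates the defective set from the outcomes. (See \cite{survey} for a survey.)

We study three efficient detection algorithms: DD and SCOMP \cite{ABJ}, and linear programming (LP) \cite{mal}. These are usually analysed on a particular random design. We ask what they can promise on a design about which we know only that it can be decoded somehow. Since the design is given, we cannot help an algorithm by running more tests. Instead, we measure its loss by how far the number of defectives must fall before it works.

There are $n$ items and $T$ tests, and $x_{ti}\in\{0,1\}$ records whether item $i$ is in test $t$. We write $X_i=\{t:x_{ti}=1\}$ and $X(\A)=\bigcup_{i\in\A}X_i$, so $X(\A)$ is the set of positive tests when $\A$ is the defective set. In asymptotic statements, $\theta\in(0,1)$ is fixed, $k=\lceil n^\theta\rceil$, and $n\to\infty$.

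\begin{definition}
For a given design, $P_{\mathtt A}(\ell)$ is the probability that algorithm \texttt{A} does not return exactly the defective set, when that set is uniformly random of size $\ell$. The minimum over all algorithms, which may know $\ell$, is $P_{\mathrm{opt}}(\ell)$. A sequence of designs is \emph{$k$-decodable} if $P_{\mathrm{opt}}(k)\to0$.
\end{definition}

\begin{definition}
The \emph{worst-case exponent} $\lambda^*_{\mathtt A}$ is the supremum of those $\lambda\in(0,\theta)$ such that $P_{\mathtt A}(\lceil n^\lambda\rceil)\to0$ on every $k$-decodable sequence of designs. If there are none, then $\lambda^*_{\mathtt A}=0$.
\end{definition}

Exhaustive search for the smallest set that fits the outcomes has exponent $\theta$ (see Lemma \ref{rigid}), and this is our benchmark.

Aldridge \cite{aldridge} showed, by means of his `Property $P$', that SCOMP and LP succeed whenever DD does. He deduced that all three achieve the best rate possible with Bernoulli designs when $\theta\geq1/2$. Scarlett and Johnson \cite{SJ} later showed that DD does not do so for any smaller $\theta$. For designs with near-constant tests per item, Coja-Oghlan et al.\ \cite{thresholds} showed that SCOMP needs asymptotically as many tests as DD. Property $P$ holds for every design, so it gives $\lambda^*_{\mathrm{SCOMP}}\geq\lambda^*_{\mathrm{DD}}$ and $\lambda^*_{\mathrm{LP}}\geq\lambda^*_{\mathrm{DD}}$. It does not tell us whether either inequality is strict, and in the simulations of \cite{aldridge} SCOMP and LP are almost indistinguishable.

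The closest earlier results for arbitrary designs concern zero error probability. Kautz and Singleton \cite{KS} showed that if all sets of at most $k$ items give different outcomes, then with $k-1$ defectives every nondefective is in a negative test, and detection is easy. Chen and Hwang \cite{CH} gave a variant for sets of a fixed size. Aldridge, Baldassini and Gunderson \cite{ABG} observed that this link does not obviously survive when a small error probability is allowed.

Our first main result is a guarantee for LP on every design (Theorem \ref{positive}). Our second is a construction showing that its exponent cannot be improved (Theorem \ref{lpthm}), even by passing to a fixed level of the Lasserre hierarchy (Theorem \ref{lasthm}). For the rounding rules specified in Section II, which include all those suggested in \cite{aldridge}, these give
\begin{equation}\label{lpexp}
\lambda^*_{\mathrm{LP}}=\max\Big\{0,\frac{3\theta-1}{2}\Big\}.
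\end{equation}
For comparison, simpler forms of the same arguments (Theorems \ref{positive} and \ref{scompthm}) give
\begin{equation}\label{ddexp}
\lambda^*_{\mathrm{SCOMP}}=\lambda^*_{\mathrm{DD}}=\max\{0,2\theta-1\}.
\end{equation}
So the bound from Property $P$ is tight for SCOMP, but is not tight for LP when $\theta>1/3$. At $\theta=1/2$, for example, LP can always find $n^{1/4}$ defectives, while SCOMP can fail with any fixed power $n^\lambda$, however small.

\section{LP finds $k^{3/2}/n^{1/2}$ defectives\\on every decodable design}

An item in no negative test is a \emph{possible defective}. A set $\A$ is \emph{satisfying} if $X(\A)$ is the set of positive tests. The three algorithms are as follows.
\begin{enumerate}
\item DD returns the items that are the only possible defective in some test.
\item SCOMP starts from the output of DD. A positive test is `unexplained' if it contains no item chosen so far. While there are such tests, SCOMP adds a possible defective that is in the greatest number of them.
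\item LP finds any minimiser of $\sum_i z_i$ over real $z_i\geq0$ such that
\[ S_t(z):=\sum_i x_{ti}z_i \]
is at least $1$ for each positive test and is $0$ for each negative test. It then rounds $z$ to a set.
\end{enumerate}
We allow any rounding rule that returns the support of $z$ when $z$ is a $0$--$1$ vector, and that never returns an item with $z_i=0$. Examples are taking the support, thresholding at $1/2$, randomised rounding, and declaring an error when $z$ is fractional.

\begin{theorem}\label{positive}
Let $2\leq k\leq n/4$ and $1\leq\ell\leq k/2$. For any design, writing $\epsilon=P_{\mathrm{opt}}(k)$, we have
\begin{align}
P_{\mathrm{LP}}(\ell)&\leq\epsilon\Big(22+180\,\frac{\ell^2n}{k^3}\Big)+\frac{2k}{n},\label{lpbd}\\
P_{\mathrm{SCOMP}}(\ell)\leq P_{\mathrm{DD}}(\ell)&\leq\epsilon\Big(22+60\,\frac{\ell n}{k^2}\Big)+\frac{2k}{n}.\label{ddbd}
\end{align}
In particular, on any $k$-decodable sequence, $P_{\mathrm{LP}}(\ell)\to0$ if $\ell=O(k^{3/2}/n^{1/2})$.
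\end{theorem}

This gives the lower bounds in \eqref{lpexp} and \eqref{ddexp}. Nothing is assumed about the number of tests, the pool sizes, or the overlaps between items.

The idea is to view the $\ell$ defectives as a random subset of a set $\HH$ of about $k/2$ items. Decodability limits $\HH$ to about $n/k$ false candidates. To mislead DD, one of these need interfere with only one defective. To mislead LP, it must interfere with two, and both must survive the passage to the subset.

\begin{definition}
Let $\A$ be a set of items. An \emph{intruder} of $\A$ is an item $j\notin\A$ with $X_j\subseteq X(\A)$. We call $\A$ \emph{ambiguous} if $X(\A')=X(\A)$ for some $\A'\neq\A$ with $|\A'|=|\A|$. We call $\A$ \emph{rigid} if $X(\A')\neq X(\A)$ for all $\A'\neq\A$ with $|\A'|\leq|\A|$.
\end{definition}

So a rigid set is the unique smallest satisfying set for its own outcomes. For the rest of this section, $k$, $\ell$ and $\epsilon$ are as in Theorem \ref{positive}, and $\K$ is a uniformly random set of size $k$. Given that $\K$ is ambiguous, every algorithm errs with probability at least $1/2$. Hence
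\begin{equation}\label{amb}
\mathbb P(\K\text{ is ambiguous})\leq2\epsilon.
\end{equation}

\begin{lemma}\label{rigid}
For any $h\leq k$, a uniformly random set of size $h$ is rigid with probability at least $1-2\epsilon-2k/n$.
\end{lemma}

\begin{IEEEproof}
Unambiguous sets of size $k$ have distinct outcomes. So at most $\sum_{j<k}\binom nj$ of them share their outcomes with a smaller set. Comparing with a geometric series,
\[ \sum_{j<k}\binom nj\leq\frac{k}{n-2k+1}\binom nk\leq\frac{2k}{n}\binom nk . \]
With \eqref{amb}, this proves the case $h=k$.

It remains to show that any subset $\HH$ of a rigid set $\K$ is rigid. Suppose $X(\HH')=X(\HH)$ and $|\HH'|\leq|\HH|$. Then $\HH'\cup(\K\setminus\HH)$ has the same outcomes as $\K$ and is no larger, so it equals $\K$. Thus $\HH\subseteq\HH'$, and so $\HH'=\HH$.
\end{IEEEproof}

The next lemma uses the familiar device of exchanging a disguised defective with a disguised nondefective (see, for example, \cite{optimal}).

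\begin{lemma}\label{few}
Let $G$ be the number of intruders of a uniformly random set $\HH$ of size $h=\lfloor k/2\rfloor$. Then
\[ \EE\big[\mathbf 1_{\{G\geq2\}}\min\{1,Gk/n\}\big]\leq20\epsilon. \]
\end{lemma}

\begin{IEEEproof}
Form $\K$ by adding $k-h\geq k/2$ further random items to $\HH$. Condition on an $\HH$ with $G\geq2$, and fix one intruder $j_0$. We have $j_0\notin\K$ with probability at least $1-k/n\geq1/2$. Given this, $\K$ contains one of the other $G-1\geq G/2$ intruders with probability at least
\[ 1-\mathrm e^{-Gk/(4n)}\geq\tfrac15\min\{1,Gk/n\}. \]
Replacing that intruder by $j_0$ changes no outcome, so $\K$ is then ambiguous. Now average over $\HH$ and use \eqref{amb}.
\end{IEEEproof}

Given $\HH$, a test is \emph{private} to $i\in\HH$ if it contains $i$ and no other member of $\HH$. The \emph{core} $C(j)$ of an intruder $j$ of $\HH$ is the set of $i\in\HH$ such that $j$ is in some test private to $i$. We write $\mathbf 1_\LL$ for the indicator vector of a set $\LL$.

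\begin{lemma}\label{cores}
Let $\HH$ be rigid, and let the defective set be $\LL\subseteq\HH$.
\begin{enumerate}
\item If $\HH$ has at most one intruder, or if $\LL$ contains no nonempty core, then DD succeeds.
\item If DD succeeds, or if $\LL$ contains no core of size at least $2$, then $\mathbf 1_\LL$ is the unique minimiser of the linear program.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Each $i\in\HH$ has a private test, as otherwise we could delete $i$ without changing $X(\HH)$. No intruder $j$ is in all the private tests of $i$, as otherwise we could replace $i$ by $j$.

The tests private to members of $\HH\setminus\LL$ are negative. So every possible defective outside $\LL$ is an intruder $j$ of $\HH$ with $C(j)\subseteq\LL$. Under either hypothesis of the first part, each $i\in\LL$ therefore has a private test in which it is the only possible defective, and DD succeeds.

For the second part, note that $\mathbf 1_\LL$ is feasible, and that any feasible $z$ is supported on the possible defectives. If DD succeeds, then $z_i\geq1$ for every $i\in\LL$, and the claim follows, as in \cite{aldridge}.

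Now suppose $\LL$ contains no core of size at least $2$. For $i\in\LL$, let $N_i$ be the set of intruders with core $\{i\}$. Every possible defective in a test $t$ private to $i$ belongs to $\{i\}\cup N_i$. Hence
\begin{equation}\label{group}
z_i+\sum_{j\in N_i}z_j\ \geq\ z_i+\sum_{j\in N_i}x_{tj}z_j\ \geq\ 1 .
\end{equation}
The sets $\{i\}\cup N_i$ are disjoint, so the objective is at least $|\LL|$. If it equals $|\LL|$, then $z$ vanishes outside these sets, and \eqref{group} holds with equality for every $i\in\LL$ and every $t$ private to $i$. Any $j\in N_i$ with $z_j>0$ would then be in all the private tests of $i$, which is impossible. So $z=\mathbf 1_\LL$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{positive}]
Choose $\HH$ as in Lemma \ref{few}, and let $\LL$ be a uniformly random subset of $\HH$ of size $\ell$. Then $\LL$ is uniform among all sets of that size.

Let $d\in\{1,2\}$. A given core of size at least $d$ lies in $\LL$ with probability at most $(\ell/h)^d\leq(3\ell/k)^d$. So, given $\HH$, the probability that $\LL$ contains such a core is at most
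\[ \min\Big\{1,G\Big(\frac{3\ell}{k}\Big)^{d}\Big\}\leq\Big(1+\frac{3^d\ell^dn}{k^{d+1}}\Big)\min\Big\{1,\frac{Gk}{n}\Big\}. \]
Take $d=1$ for DD and $d=2$ for LP. By Lemma \ref{cores}, an error requires either that $\HH$ is not rigid, or that $G\geq2$ and $\LL$ contains a core of size at least $d$. By Lemmas \ref{rigid} and \ref{few}, this has probability at most
\[ 2\epsilon+\frac{2k}{n}+20\epsilon\Big(1+\frac{3^d\ell^dn}{k^{d+1}}\Big). \]
Finally, when DD succeeds it leaves no test unexplained, so SCOMP succeeds too.
\end{IEEEproof}

\section{Designs that attain the worst case}

We now prove the upper bounds in \eqref{lpexp} and \eqref{ddexp}. We can start from any $k$-decodable sequence, and we add only $o(k)$ tests, so the bad designs need not be inefficient. Specifically, let
\[ T^*=\max\Big\{\frac{\theta}{\ln^22},\frac{1-\theta}{\ln2}\Big\}\,n^\theta\ln n . \]
Coja-Oghlan et al.\ \cite{optimal} showed that, for each $\delta>0$, no $k$-decodable sequence has at most $(1-\delta)T^*$ tests, while some $k$-decodable sequence has at most $(1+\delta)T^*$ tests. Starting from the latter gives examples whose rate is as close to optimal as we wish.

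\subsection{Buckets and decoys}

Take $d=1$ for SCOMP and $d=2$ for LP. We will be given $\lambda\in(0,\theta)$ with $d(\theta-\lambda)<1-\theta$. Fix $\eta>0$ small enough that $\kappa=\theta-\lambda+3\eta$ satisfies
\begin{equation}\label{kappa}
\kappa<\theta\qquad\text{and}\qquad d\kappa<1-\theta .
\end{equation}
These imply $\eta<\lambda$ and $\eta<1-\theta$. Define the constants $s=\lceil1/\eta\rceil$ and $m=\lceil s/\eta\rceil$. Let $q$ be the least power of $2$ with $q^m\geq n^{1-\theta-\eta}$, and let $B=\lceil n^{\theta-\lambda+2\eta}\rceil$. Then
\[ q^m=\Theta(n^{1-\theta-\eta}),\qquad q^s=O(n^\eta). \]
Throughout, $n$ is large. Fix a set $W\subseteq\FF_q$ of $sm$ points.

The \emph{main items} are the pairs $(u,f)$, where $u\in\{1,\dots,B\}$ is a \emph{bucket} and $f$ is a polynomial over $\FF_q$ of degree less than $m$. There are $M=Bq^m=\Theta(n^{1-\lambda+\eta})$ of them.

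The \emph{bucket tests} are the triples $(u,a,U)$, where $u$ is a bucket, $a\in W$, and $U\subseteq\FF_q$ has at most $s$ elements. There are $T_0=O(Bq^s)=O(n^\kappa)$ of them. The main items in the test $(u,a,U)$ are the $(u,f)$ with
\[ f(a)\notin U . \]
Labelling items by polynomials follows Kautz and Singleton \cite{KS}. Their tests select one value of $f(a)$, whereas ours exclude a few values. This will let a small family of decoys imitate a large family of main items.

In each construction we add $O(n^\kappa)$ \emph{extra tests} and $O(n^{d\kappa})$ further items, called \emph{decoys}. Decoys may be placed in bucket tests and extra tests. Now take any $k$-decodable sequence with $T$ tests, which we call the \emph{old tests}. Choose $o(n)$ of its $n$ items to serve as the main items and decoys, and remove them from the old tests. All remaining items stay in their old tests and join no others.

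\begin{lemma}\label{embed}
However the decoys and extra tests are chosen, the new sequence has $T+o(k)$ tests and is $k$-decodable. Further, if $n^\lambda\leq\ell\leq k$, then with probability tending to $1$ a uniformly random set of size $\ell$ contains no decoy, and contains main items from both an odd and an even bucket.
\end{lemma}

\begin{IEEEproof}
By \eqref{kappa}, there are $o(k)$ new tests and $o(n/k)$ decoys. So, with probability tending to $1$, a random set of at most $k$ items contains no decoy. Each parity class of buckets holds at least $M/3$ items, and is missed by a random set of size $\ell$ with probability at most $\mathrm e^{-M\ell/(3n)}\to0$. This proves the second claim.

Now let there be $k$ defectives. The probability that some bucket has more than $s$ of them is at most
\[ B\,(q^mk/n)^{s+1}=O\big(n^{1-\eta(s+1)}\big)\to0 . \]
Suppose this does not happen and no decoy is defective. Let $(u,g)$ be nondefective. The polynomial $g$ agrees with each defective $f$ in bucket $u$ at fewer than $m$ points. So there is an $a\in W$ for which $g(a)$ lies outside
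\[ U=\{f(a):(u,f)\text{ is defective}\}. \]
The test $(u,a,U)$ is negative and contains $(u,g)$. Thus the defective main items are exactly the main items in no negative test.

Knowing these, we can compute the outcomes that the old tests would have given had no items been removed from them. We then apply the detection algorithm for the old design.
\end{IEEEproof}

\subsection{SCOMP}

\begin{theorem}\label{scompthm}
Let $\max\{0,2\theta-1\}<\lambda<\theta$. Given a $k$-decodable sequence with $T$ tests, there is one with $T+o(k)$ tests on which $P_{\mathrm{DD}}(\ell)\to1$ and $P_{\mathrm{SCOMP}}(\ell)\to1$ whenever $n^\lambda\leq\ell\leq k$. This holds however SCOMP breaks ties.
\end{theorem}

\begin{IEEEproof}
Take $d=1$. For each bucket test, add a decoy that is in that test only. Add $T_0+1$ extra tests whose main items are those in odd buckets, and $T_0+1$ whose main items are those in even buckets. Add one more decoy $j^*$, which is in all $2T_0+2$ extra tests and no others.

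Suppose the defective set is as in the second claim of Lemma \ref{embed}. All the extra tests are positive, so $j^*$ is a possible defective. Each positive new test then contains at least two possible defectives, namely a main item and a decoy. So DD returns no main item or decoy, and it fails.

SCOMP must therefore add a main item or decoy at some stage. Just before it first does so, all positive new tests are unexplained. The decoy $j^*$ is in $2T_0+2$ of them, while every other main item or decoy is in at most $2T_0+1$. So SCOMP adds the nondefective $j^*$.
\end{IEEEproof}

If also $\lambda<(3\theta-1)/2$, then by Theorem \ref{positive} LP finds $\lceil n^\lambda\rceil$ defectives on these same designs.

\subsection{Linear programming}

By Lemma \ref{cores}, a decoy that misleads LP should serve two defectives at once. We cannot afford separate decoys for each pair of main items. The next lemma shows that $O(q)$ decoys for each pair of \emph{buckets} are enough. It uses universal hashing \cite{CW}.

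\begin{lemma}\label{decoys}
There is a family of $O(B^2q)$ decoys with the following property. For any main items $i$ and $i'$ in different buckets, there are $q$ decoys $j_\alpha$, indexed by $\alpha\in\FF_q$, such that
\begin{enumerate}
\item $X_{j_\alpha}\subseteq X_i\cup X_{i'}$ for every $\alpha$;
\item every test in $X_i\cup X_{i'}$ contains at least $3q/4$ of the $j_\alpha$.
\end{enumerate}
No extra tests are used.
\end{lemma}

\begin{IEEEproof}
Fix a constant $b$ with $2^b\geq4s$, and a surjective $\FF_2$-linear map $\phi\colon\FF_q\to\FF_2^b$. For a bucket $u$, an element $\alpha\in\FF_q$ and a function $\sigma\colon W\to\FF_2^b$, define the set of bucket tests
\[ Y(u,\alpha,\sigma)=\{(u,a,U):\sigma(a)\notin\phi(\alpha U)\}. \]
For each choice of $u<u'$, $\alpha$, $\sigma$ and $\sigma'$, add a decoy whose tests are $Y(u,\alpha,\sigma)\cup Y(u',\alpha,\sigma')$. Since $|W|$ and $b$ are constants, there are $O(B^2q)$ decoys.

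Let $i=(u,f)$, and put $\sigma_\alpha(a)=\phi(\alpha f(a))$. If $\sigma_\alpha(a)\notin\phi(\alpha U)$, then $f(a)\notin U$. Hence $Y(u,\alpha,\sigma_\alpha)\subseteq X_i$.

Conversely, let $(u,a,U)\in X_i$. For each $c\in U$ we have $f(a)\neq c$, so $\phi(\alpha(f(a)-c))=0$ for exactly $q/2^b$ values of $\alpha$. The test therefore belongs to $Y(u,\alpha,\sigma_\alpha)$ for all but at most $sq/2^b\leq q/4$ values of $\alpha$.

Define $\sigma'_\alpha$ from $i'=(u',f')$ in the same way, and let $j_\alpha$ be the decoy built from $Y(u,\alpha,\sigma_\alpha)$ and $Y(u',\alpha,\sigma'_\alpha)$.
\end{IEEEproof}

\begin{theorem}\label{lpthm}
Let $\max\{0,(3\theta-1)/2\}<\lambda<\theta$. Given a $k$-decodable sequence with $T$ tests, there is one with $T+o(k)$ tests on which $P_{\mathrm{LP}}(\ell)\to1$ whenever $n^\lambda\leq\ell\leq k$. This holds for every rounding rule that never returns an item with $z_i=0$.
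\end{theorem}

\begin{IEEEproof}
Take $d=2$, and use the decoys of Lemma \ref{decoys}. There are $O(B^2q)=O(n^{2\kappa})$ of them, so Lemma \ref{embed} applies.

Suppose a feasible $z$ has $\xi=\min\{z_i,z_{i'}\}>0$ for main items $i$ and $i'$ in different buckets. Then all tests in $X_i\cup X_{i'}$ are positive. Subtract $\xi$ from $z_i$ and from $z_{i'}$, and add $4\xi/(3q)$ to each $z_{j_\alpha}$.

Since $X_i$ and $X_{i'}$ are disjoint, each test in their union loses $\xi$ and gains at least $\xi$. No other test is affected, so the new vector is feasible. Its objective is smaller by $2\xi/3$.

Hence a minimiser gives positive weight to main items from at most one bucket. By Lemma \ref{embed}, with probability tending to $1$ there are defective main items in two buckets, and one of them is missed.
\end{IEEEproof}

\subsection{The Lasserre hierarchy}

By Lemma \ref{rigid}, the $0$--$1$ version of the linear program succeeds on the designs of Theorem \ref{lpthm}. So one might hope to do better with a tighter relaxation.

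For $r\geq1$, the level-$r$ Lasserre relaxation \cite{lasserre} minimises $\tilde\EE[\sum_iz_i]$ over linear functionals $\tilde\EE$ on the polynomial functions of degree at most $2r+2$ on $\{0,1\}^n$. The constraints are $\tilde\EE[1]=1$ and
\begin{align*}
\tilde\EE[g^2]&\geq0&&\text{for }\deg g\leq r+1,\\
\tilde\EE[(S_t-1)g^2]&\geq0&&\text{for $t$ positive, }\deg g\leq r,\\
\tilde\EE[S_t\,g]&=0&&\text{for $t$ negative, }\deg g\leq2r+1.
\end{align*}
The algorithm $\mathrm{LAS}_r$ finds a minimiser. It returns the support of the vector $(\tilde\EE[z_i])$ if this is a $0$--$1$ vector, and otherwise declares an error. So it succeeds only when the relaxation is exact.

\begin{theorem}\label{lasthm}
The bound \eqref{lpbd} also holds for $\mathrm{LAS}_r$, for every $r$. If $r=o(\log n/\log\log n)$, then on the designs of Theorem \ref{lpthm} we have $P_{\mathrm{LAS}_r}(\ell)\to1$ whenever $n^\lambda\leq\ell\leq k$. In particular, $\lambda^*_{\mathrm{LAS}_r}=\lambda^*_{\mathrm{LP}}$ for every fixed $r$.
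\end{theorem}

We will replace two defectives by a random set of decoys that is nearly always empty, but is occasionally large, with many widely spaced possible sizes. A polynomial of low degree has too few roots to suppress all these sizes. This idea is due to Kurpisz, Lepp\"anen and Mastrolilli \cite{KLM}, who used it for knapsack problems. We prove the form that we need.

\begin{lemma}\label{mixture}
If $q\geq(20r)^{20r+3}$, there is a random vector $v\in\{0,1\}^q$ with $\EE\sum_\alpha v_\alpha=1.9$ such that
\[ \EE\Big[\Big(\sum_{\alpha\in A}v_\alpha-1\Big)g(v)^2\Big]\geq0 \]
for every set $A$ of at least $3q/4$ coordinates and every real polynomial $g$ of degree at most $r$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta=20r$, and let $p_j=\Delta^{-2j}$ for $j=1,\dots,10r$. Then $p_j\leq1/2$ and $p_jq\geq8000r$. With probability $0.19/(rp_jq)$, let the coordinates of $v$ be independent Bernoulli variables with mean $p_j$. These probabilities sum to less than $1$, and with the remaining probability we let $v=0$. Then $\EE\sum_\alpha v_\alpha=1.9$.

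Fix $A$ and $g$, and put $N=\sum_{\alpha\in A}v_\alpha$. Let $p$ be one of the $p_j$. Write $\EE_p$ and $\|\cdot\|$ for expectation and the $L^2$ norm under independent Bernoulli$(p)$ coordinates. With $\chi_\alpha=(v_\alpha-p)/\sqrt{p(1-p)}$, write $g=g_\alpha+\chi_\alpha g'_\alpha$, where $g_\alpha$ and $g'_\alpha$ do not depend on $v_\alpha$. Then $\|g\|^2=\|g_\alpha\|^2+\|g'_\alpha\|^2$, and
\begin{align*}
\EE_p[v_\alpha g^2]&=\big\|\sqrt p\,g_\alpha+\sqrt{1-p}\,g'_\alpha\big\|^2\\
&\geq p\|g\|^2-2\sqrt p\,\|g\|\,\|g'_\alpha\| .
\end{align*}
Products of distinct $\chi_\alpha$ are orthonormal, and $g$ is a combination of products with at most $r$ factors. So $\sum_\alpha\|g'_\alpha\|^2\leq r\|g\|^2$. Summing over $A$, and using the Cauchy--Schwarz inequality and $pq\geq8000r$, we get
\begin{align}
\EE_p[(N-1)g^2]&\geq\big(\tfrac34pq-2\sqrt{rpq}-1\big)\|g\|^2\notag\\
&\geq\tfrac23\,pq\,Q(p)^2,\label{onescale}
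\end{align}
where $Q(p)=\EE_p[g]$. As a function of $p$, this $Q$ is a polynomial of degree at most $r$, and $Q(0)=g(0)$.

We claim that
\begin{equation}\label{roots}
\sum_{j=1}^{10r}Q(p_j)^2\geq8.1\,r\,Q(0)^2 .
\end{equation}
We may assume $Q(0)\neq0$, so that $Q(p)=Q(0)\prod_\omega(1-p/\omega)$ over at most $r$ complex roots $\omega$. The open intervals $(p_j/\Delta,p_j\Delta)$ are disjoint, so at least $9r$ of them contain no $|\omega|$. For each such $j$, every factor $1-p_j/\omega$ has modulus at least $1-1/\Delta$. Thus $Q(p_j)^2\geq(1-2r/\Delta)Q(0)^2=0.9\,Q(0)^2$, which proves \eqref{roots}.

The branch $v=0$ contributes at least $-Q(0)^2$ to the expectation. So \eqref{onescale} and \eqref{roots} give
\[ \EE[(N-1)g^2]\geq\big(\tfrac23\times0.19\times8.1-1\big)Q(0)^2\geq0, \]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lasthm}]
Let $\LL$ be the defective set. The proof of Theorem \ref{positive} bounds the probability that $\mathbf 1_\LL$ is not the unique minimiser of the linear program. Evaluation at $\mathbf 1_\LL$ is a feasible functional, and for any feasible functional the vector $(\tilde\EE[z_i])$ is feasible for the linear program. So $\mathrm{LAS}_r$ succeeds whenever $\mathbf 1_\LL$ is that unique minimiser, which proves the first claim.

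For the second claim, $q$ is at least a fixed positive power of $n$, so Lemma \ref{mixture} applies for large $n$. By Lemma \ref{embed}, we may assume that $\LL$ contains no decoy, and contains main items $i$ and $i'$ from different buckets. Define a random $z\in\{0,1\}^n$ that is $1$ on $\LL\setminus\{i,i'\}$, equals $v_\alpha$ on the decoy $j_\alpha$ of Lemma \ref{decoys}, and is $0$ elsewhere. Let $\tilde\EE$ be expectation over $z$.

Squares have nonnegative expectation. For a negative test, $S_t$ is always $0$. A positive test outside $X_i\cup X_{i'}$ contains another defective, so $S_t$ is always at least $1$. For a test in $X_i\cup X_{i'}$, we have $S_t\geq\sum_{\alpha\in A}v_\alpha$ for some $A$ with $|A|\geq3q/4$, so its constraint holds by Lemma \ref{mixture}.

Thus $\tilde\EE$ is feasible, with objective $\ell-2+1.9<\ell$. No minimiser can then have $(\tilde\EE[z_i])=\mathbf 1_\LL$, and $\mathrm{LAS}_r$ fails.
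\end{IEEEproof}

We remark that these are lower bounds against particular algorithms, and do not show that our designs are computationally hard to decode. If the old design has an efficient detection algorithm, then the proof of Lemma \ref{embed} gives one for the new design, provided we know which items are decoys. We leave open whether some polynomial-time algorithm for exact recovery has a worst-case exponent greater than \eqref{lpexp}.

\end{document}
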